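# Learning Latent Metrics from Constant-Degree Multiplex Networks via Simplex Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiplex small world is the unlabeled union of $K$ random graphs on the same $n$ nodes, each generated by Kleinberg's model from its own latent $d$-dimensional metric. Abraham, Chechik, Kempe and Slivkins recovered the metrics at degree $\Omega(K^3\log^2 n)$ and left open the case of several metrics at constant degree. We solve this case when the nodes are placed independently in the $K$ spaces. Our algorithm builds tetrahedra from pairs of nodes joined by several disjoint short paths, and then follows chains of tetrahedra with common faces. We prove that, with high probability, no chain passes from one space to another. If nearby nodes are joined by $p\ge3$ disjoint short paths of local edges, as in Kleinberg's grid, we recover every metric in near-linear time with distortion $1+o(1)$ and additive error $\tilde O(n^{1/(d(p-1))})$. This exponent is optimal. Even without local edges, degree $O_\varepsilon(\log 2K)$ per space suffices to recover each metric on $(1-\varepsilon)n$ nodes with distortion $1+o(1)$ and additive error $n^{\varepsilon/d}$.

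**Keywords:** latent space models, metric learning, multiplex networks, small-world graphs

## 1. Introduction

Many methods for network data assume that edges reflect proximity in a hidden space. A single space is often too restrictive, since two people may be connected through geography, profession or family, and these similarities have little to do with one another. A multiplex model assigns a separate metric to each such *category*. Each metric generates its own edges, and only their union is observed. This article studies how to recover the individual metrics from that union when the network is very sparse.

Earlier approaches to latent geometry fall into three groups:

- (i) Likelihood-based methods fit latent positions directly (Hoff et al., 2002), usually without guarantees on distortion.
- (ii) Counting methods identify close pairs through common neighbors or related local statistics. They have guarantees for a single category (Sarkar et al., 2010; Fraigniaud et al., 2010).
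- (iii) Layer reconstruction methods classify the edges of an aggregated network using partial information about its layers. They are evaluated empirically (Kaiser et al., 2022, 2023).

The closest work is that of Abraham et al. (2015), who consider unions of Kleinberg's (2000) small-world graphs. At average degree $\Omega(K^3\log^2n)$, they recover all $K$ metrics with constant distortion and polylogarithmic additive error. Under a stronger decorrelation condition, their Two-Ball Algorithm improves the distortion to $1+o(1)$. At constant degree they treat a single category with a rich set of deterministic local edges, and they leave the extension to several categories open (their Section 1.2). We know of no subsequent solution.

The difficulty is that every node belongs to every category. A single misattributed edge can join two categories or create a shortcut across one of them. At constant degree, neighbor counts do not concentrate well enough to exclude such mistakes. We therefore cluster simplices, with two simplices adjacent when they share a face. This device is used in clique percolation (Palla et al., 2005), and by Chen et al. (2025) to separate intersecting manifolds. From Abraham et al. we take two tools: disjoint short paths as evidence of proximity, and edge counts between two sets as estimates of distance.

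The resulting method improves on earlier guarantees in three ways:

- (i) It separates several categories at constant degree per category, even when $K$ is a small power of $n$.
- (ii) For fixed $K$, its additive error is optimal up to logarithmic factors.
- (iii) At sufficiently large constant degree, it recovers each metric on most nodes without any local edges.

Our results assume that nodes are placed independently in the different categories. This holds in what Abraham et al. call the basic model, but it is stronger than the deterministic overlap condition of their high-degree theorem.

Section 2 states the model and outlines the method, and Section 3 defines it. Section 4 contains the guarantees and the lower bound. Section 5 analyzes the running time, and Section 6 lists remaining questions. Technical proofs appear in the appendices.

## 2. Problem Setup and Method Overview

Fix an integer $d\ge1$ and constants $A\ge1$ and $k>0$. Category $i\in[K]$ has a torus $(\mathbb R/R_i\mathbb Z)^d$ of integer side $R_i$. Its distance $D_i$ is induced by an unknown norm satisfying $\|x\|_\infty\le\|x\|_i\le A\|x\|_\infty$. The torus carries an unknown family $X_i$ of $n$ *sites*, whose positions may coincide.

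**Assumption 1 (Near-uniform density).** Each of the $R_i^d$ half-open unit cells contains between $1$ and $A$ sites.

**Assumption 2 (Small-world layers).** The *layer* $H_i$ is a graph on $X_i$. It contains an unknown deterministic set of *local edges*, possibly empty, each of length at most $A$. Every other pair $x,y$ is joined with probability
$$\min\{1,\beta D_i(x,y)^{-d}\},\qquad \beta=k/\log n,$$
independently across pairs and layers.

**Assumption 3 (Independent placement).** The node set $V$ is mapped to the sites by independent uniform bijections $\pi_i:V\to X_i$, which are independent of the layers.

Let $G_i$ be the graph on $V$ obtained from $H_i$ through $\pi_i$, and write $D_i(u,v)$ for $D_i(\pi_i(u),\pi_i(v))$. We observe the simple graph $G=\bigcup_iG_i$ and wish to estimate $D_1,\dots,D_K$ up to their order.

Summing over dyadic annuli shows that all expected degrees in a layer are at most $\Delta=C_0(1+k)$, for some $C_0=C_0(d,A)\ge2$. We call $k$ the *target degree*. Target degrees that differ across categories by constant factors can be absorbed into the norms.

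Throughout, $n$ is sufficiently large. An event holds *with high probability* (whp) if its probability is $1-o(1)$, and *with overwhelming probability* if it is $1-n^{-\omega(1)}$.

The method rests on the local shape of $G$. Near any node, $G$ consists of pieces of the layers glued along individual nodes, and the gluing pattern has at most one cycle. Four nodes that are pairwise joined by three disjoint short paths must then lie in a single piece. Moreover, two pieces cannot share three nodes. Consequently, a chain of such tetrahedra with common faces stays within one category. These chains let us grow large, geometrically localized sets of nodes. Edge counts between these sets concentrate even though the degree is constant.

## 3. Methodology

The algorithm knows $d,A,k,K$ and uses two integer parameters, a number of paths $p$ and a path length $h\ge1$. Set
$$W=2(6K\Delta)^{10h}\log^2n,\qquad t=\big\lceil W^3n^{1/(d(p-1))}\big\rceil,\qquad m=\frac{t^d}{W^{d+1}},\qquad \rho=W^7t.$$
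The number $W$ will bound the sizes of the relevant neighborhoods in $G$. Both $K$ and $h$ may depend on $n$, subject to the following condition.

**Assumption 4 (Short paths).** The integer $p\ge3$ is fixed, and $W^{100dp}\le n$.

Since $W\ge\max\{K,\log^2n\}$, a factor of $W$ absorbs $K$, a constant, or a constant multiple of $\log n$. Assumption 4 gives
$$t\ge W^{100},\qquad \rho^d\le2^dW^{10d}\sqrt n=o(n),\qquad \beta m^2(5\rho)^{-d}\ge W^{80d}.\tag{1}$$

### 3.1 Construction of Simplices

**Definition 1 (Links and simplices).** Two distinct nodes are *linked* if $G$ contains $p$ distinct, internally node-disjoint paths between them, each with at most $h$ edges. A *simplex* is a set of four pairwise linked nodes.

Let $Z$ be the set of edges of $G$ that lie on a cycle of length at most $2h$. All other edges are called *free*. Any two paths witnessing a link form such a cycle, so the links are determined by $Z$. We reserve the free edges for estimating distances.

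### 3.2 Simplex Paths and Patches

**Definition 2 (Simplex paths).** A *simplex path* is a sequence of simplices in which consecutive members share three nodes. A *component* is a maximal family of simplices connected by simplex paths. Its *skeleton* is the graph formed by the nodes and the six pairs of each of its simplices.

A node may belong to many skeletons.

**Definition 3 (Patches).** Select each node as a *center* independently with probability $W/m$. For each center $u$ and each skeleton containing $u$, take the nodes within $t$ hops of $u$ in that skeleton. If there are at least $m$ of them, they form a *patch* with center $u$.

### 3.3 Distance Estimation and Clustering

For patches $P,Q$, let $N(P,Q)$ be the number of free edges with one endpoint in $P$ and the other in $Q$. We use the two-ball estimate
$$\hat r(P,Q)=\left(\frac{\beta|P||Q|}{N(P,Q)}\right)^{1/d}\in(0,\infty].$$

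**Definition 4 (Patch graph).** Join $P$ and $Q$ by an edge of length $\hat r(P,Q)$ whenever $\rho\le\hat r(P,Q)\le4\rho$.

Each connected component of the patch graph produces an output $(\hat V,\hat D)$. The set $\hat V$ is the union of its patches. Each node of $\hat V$ is assigned to one of these patches that contains it. Then $\hat D(u,v)$ is the shortest path distance between the patches assigned to $u$ and $v$.

## 4. Main Results

We first show that simplex paths respect categories (Theorem 1), that patches are localized (Theorem 2), and that distances between patches are estimated accurately (Theorem 3). Together these yield a general recovery criterion (Theorem 4). We apply it with and without local edges (Theorems 5 and 6), and finish with the lower bound (Theorem 7).

Say that a simplex has *type* $i$ if at least five of its six pairs are joined by a path of at most $h$ edges in $G_i$.

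**Theorem 1 (Purity of simplex paths).** *Under Assumptions 1–4, whp every simplex has exactly one type, and all simplices in a component have the same type.*

*Proof.* See Appendix A. ∎

Skeletons and patches inherit the type of their component. A skeleton can still contain links of polynomial length in its own metric. The next result shows that these are too scattered to form long shortcuts.

**Theorem 2 (Patch radius).** *Under Assumptions 1–4, whp any two nodes $u,v$ within $\tau$ hops in a skeleton of type $i$ satisfy*
$$D_i(u,v)\le32W^5(\tau+t).$$
*In particular, every patch of type $i$ lies within $D_i$-distance $\rho/W$ of its center.*

*Proof.* See Appendix B. ∎

**Theorem 3 (Patch distances).** *Under Assumptions 1–4, there is $C=C(d)$ such that whp the following hold for all patches $P,Q$.*

*(a) If their types differ, then $\hat r(P,Q)>5\rho$.*

*(b) If both have type $i$ and their centers are at $D_i$-distance $r\ge\rho$, then $\hat r(P,Q)\ge(1-C/W)\min\{r,5\rho\}$. If also $r\le5\rho$, then $\hat r(P,Q)\le(1+C/W)r$.*

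*Proof.* See Appendix C. ∎

These three theorems exclude false connections. To ensure that enough true connections exist, we use the following notion.

**Definition 5 (Core).** A set $U_i\subseteq V$ is a *core* of category $i$ if there is $s\in[1,W]$ with two properties. Every point of the $i$-th torus is within distance $s$ of a node of $U_i$. Any two distinct nodes of $U_i$ at $D_i$-distance at most $20s$ are linked.

**Theorem 4 (Recovery from cores).** *Let Assumptions 1–4 hold. Suppose that whp every category has a core $U_i$, chosen independently of the centers. Then whp the algorithm returns exactly $K$ outputs. In a suitable order, they satisfy $\hat V_i\supseteq U_i$ and*
$$|\hat D_i(u,v)-D_i(u,v)|\le\frac{D_i(u,v)}{\log n}+W^{11}n^{1/(d(p-1))}\qquad\text{for all }u,v\in\hat V_i.$$

*Proof.* Fix $i$ and measure distances by $D_i$. By (1), $\rho=o(R_i)$, so balls of radius $O(\rho)$ are ordinary norm balls.

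*The core lies in one skeleton.* For a point $z$ of the torus, the core nodes within $10s$ of $z$ are pairwise linked. Hence all simplices formed from them lie in one component. At least four core nodes lie within $9s$ of $z$: take the nearest core nodes to the points at offsets $\pm1.5s,\pm4.5s$ on a line through $z$. Points $z,z'$ at distance at most $s$ therefore give the same component. Since the torus is connected, all points give the same component.

Its skeleton contains $U_i$ and all core pairs at distance at most $3s$. Approximating a geodesic by core nodes shows that core nodes at distance at most $t$ are within $\lceil t/s\rceil\le t$ hops in this skeleton. Lemma 4 in Appendix B shows that whp this skeleton has type $i$.

*Patches are dense.* By comparing volumes, at least $((t-s)/s)^d\ge m$ core nodes lie within distance $t$ of any site. The probability that none is a center is at most $e^{-W}$. Thus whp every site is within $t$ of a core center. Each core center has a patch of type $i$ containing all core nodes within distance $t$. These patches cover $U_i$, and every point of the torus is within $2t$ of one of their centers.

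*Lower bound on distances.* By Theorem 3, each edge of the patch graph joins patches of the same type. Its length is at least $1-C/W$ times the distance between their centers. This also holds when that distance is below $\rho$, because every edge has length at least $\rho$. The triangle inequality extends the bound to paths.

*Upper bound on distances.* By Theorem 3, patches of type $i$ are joined whenever their centers are at a distance in $[1.1\rho,3.9\rho]$. Consider any two patches of type $i$, with centers at distance $r$.

If $r\ge1.5\rho$, divide a geodesic between the centers into equal segments with lengths in $[1.5\rho,3\rho]$. Replace each interior division point by a patch center within $2t$. The resulting path in the patch graph has length at most $(1+O(1/W))r$.

If $r<1.5\rho$, extend the geodesic by $2\rho$ beyond one center and choose a patch center within $2t$ of the endpoint. This gives a two-edge path of length at most $8\rho$.

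The components of the patch graph are therefore exactly the $K$ types. By Theorem 2, passing from centers to nodes changes distances by at most $2\rho/W$. The total error is at most $O(1/W)D_i(u,v)+9\rho$, which proves the claim. ∎

The most direct source of a core is a sufficiently connected set of local edges.

**Assumption 5 (Rich local edges).** In each category, any two sites at distance at most $20A$ are joined by $p$ distinct, internally node-disjoint paths, each consisting of at most $h$ local edges.

This is a node-disjoint counterpart of the richness condition of Abraham et al. (2015), which counts edge-disjoint paths. We can now state our main result.

**Theorem 5 (Recovery at constant degree).** *Fix $d,A,h$, any $k>0$, and $p\ge3$. There are constants $c,C>0$ such that the following holds under Assumptions 1–3 and 5, provided $K\le n^c$. Whp the algorithm runs in time $n(K\log n)^C$ and returns $K$ estimates which, in a suitable order, satisfy*
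$$|\hat D_i(u,v)-D_i(u,v)|\le\frac{D_i(u,v)}{\log n}+(K\log n)^C\,n^{1/(d(p-1))}$$
*for every category $i$ and all $u,v\in V$.*

*Proof.* We have $W=(K\log n)^{O(1)}$, so Assumption 4 holds if $c$ is small. The whole set $V$ is a core of each category, with $s=A$. Apply Theorem 4. The running time is proved in Section 5. ∎

**Remark 1.** For $d\ge2$, the toroidal grid satisfies Assumption 5 with $p=2d$ and constant $h$. Indeed, $\mathbb Z^d$ is $2d$-connected, and only finitely many offsets need to be considered. Theorem 5 thus covers the basic model of Abraham et al.: independently permuted Kleinberg grids.

When $k$ is a large constant, the random edges themselves provide a core, with $h$ a small multiple of $\log n$.

**Theorem 6 (Recovery without local edges).** *Fix $K$ and $\varepsilon\in(0,1/2]$, and let Assumptions 1–3 hold. There is $C=C(d,A)$ such that, for every constant*
$$k\ge C\varepsilon^{-2}\log(1/\varepsilon)\log(K/\varepsilon),$$
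*the parameters $p,h$ can be chosen to give the following guarantee. Whp the algorithm runs in time $o(n^2)$ and returns $K$ outputs which, in a suitable order, satisfy $|\hat V_i|\ge(1-\varepsilon)n$ and*
$$|\hat D_i(u,v)-D_i(u,v)|\le\frac{D_i(u,v)}{\log n}+n^{\varepsilon/d}\qquad\text{for all }u,v\in\hat V_i.$$

*Proof.* See Appendix D. ∎

**Remark 2.** Some nodes must be omitted in Theorem 6. For lattice sites without local edges, a constant fraction of the nodes have no edge in a given category.

Finally, the exponent in Theorem 5 cannot be improved, even with unlimited computation and arbitrary constant distortion.

**Theorem 7 (Lower bound).** *Fix $d,K,k$, $p\ge2$ and $\alpha\ge1$. Put $A=p+1$, $h=20A+2$, and*
$$\eta_n=\frac1{3\alpha}\left(\frac{n}{\log^{p+1}n}\right)^{1/(d(p-1))}.$$
*For infinitely many $n$ there is a distribution on instances satisfying Assumptions 1–3 and 5 with the following property. For every algorithm returning $K$ estimates, with probability $1-o(1)$ none of them satisfies*
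$$D_1(u,v)/\alpha-\eta_n\le\hat D(u,v)\le\alpha D_1(u,v)+\eta_n\qquad\text{for all }u,v\in V.\tag{2}$$

*Proof.* See Appendix E. ∎

For $p=2$, this lower bound is within logarithmic factors of the diameter. Thus three is the smallest number of paths that guarantees an error polynomially smaller than the diameter for all pairs.

## 5. Implementation and Complexity

**Algorithm 1.** *Input:* $G$ and the parameters of Section 3.

1. Compute $Z$, the links and the simplices.
2. Compute the components and their skeletons.
3. Sample the centers and grow their patches by breadth-first search.
4. Scan the free edges to compute all nonzero counts $N(P,Q)$.
5. Return the components of the weighted patch graph, together with an assignment of nodes to patches.

We bound the cost under Assumptions 1–4, using Theorem 2 and the neighborhood bound of Lemma 1 below.

(i) Links are found by depth-first enumeration of tuples of at most $p$ edge-disjoint paths, each of length at most $h$, with a common start. The expected number of tuples is at most $np\,(h(K\Delta)^h)^p\le nW^p$. By Markov's inequality, whp there are at most $nW^{p+1}$. The set $Z$ is found by searches in neighborhoods of size at most $W$.

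(ii) Each node has at most $W$ links, so it belongs to at most $W^3$ simplices and skeletons.

(iii) A ball of radius $\rho$ contains $O(\rho^dW/m)=O(W^{8d+2})$ centers in expectation, and at most $W^{8d+3}$ with overwhelming probability. Each node therefore belongs to at most $KW^{8d+6}\le W^{8d+7}$ patches.

(iv) Each of the at most $nW$ edges contributes to at most $W^{16d+14}$ counts.

Including data structure overhead, the total time is whp at most $nW^{p+40d}$. This is $n(K\log n)^{O(1)}$ in Theorem 5, and it is $o(n^2)$ whenever Assumption 4 holds.

## 6. Conclusion

Independently placed small worlds can be separated at constant degree. With rich local edges, the algorithm recovers all distances in near-linear time and attains the optimal exponent in the additive error. Without local edges, a target degree logarithmic in the number of categories suffices for most nodes.

Several questions remain. We have not treated correlated placements, categories of different dimensions, or local edges that provide only edge-disjoint paths. It would also be interesting to find the smallest target degree at which efficient recovery is possible without local edges.

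## Appendix A. Proof of Theorem 1

Let $\mathcal G$ be the event that every ball of radius $10h$ in $G$ has at most $W$ nodes.

**Lemma 1.** *The event $\mathcal G$ holds with overwhelming probability.*

*Proof.* Given the bijections, $G$ has independent edges and expected degrees at most $K\Delta$. Put $s_j=(6K\Delta)^j\log^2n$. If level $j$ of a breadth-first search has at most $s_j$ nodes, the size of the next level is a sum of independent Bernoulli variables with mean at most $s_{j+1}/6$. By Chernoff's bound, it exceeds $s_{j+1}$ with probability at most $2^{-s_{j+1}}$. Take a union bound over roots and levels, and use $\sum_{j\le10h}s_j\le W$. ∎

Let $B_u$ be the ball of radius $2h$ around $u$ in $G$. A *sheet of category $i$* is a connected component of $G_i[B_u]$, possibly a single node. Let $I_u$ be the bipartite incidence graph between the nodes of $B_u$ and the sheets of all categories. Call $u$ *exceptional* if $I_u$ contains a cycle.

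The next lemma is an analogue, for sheets, of the tangle-free property of sparse random graphs (see Bordenave et al., 2018).

**Lemma 2.** *Condition on $H_1,\dots,H_K$. Fix $x\in X_i$ and put $u=\pi_i^{-1}(x)$. Then*
$$\mathbb P(\mathcal G,\ u\text{ exceptional})\le\frac{2W^4}n,\qquad \mathbb P(\mathcal G,\ I_u\text{ has more than one cycle})\le\frac{4W^8}{n^2}.$$

*Proof.* We may assume that all balls of radius $10h$ in the layers have at most $W$ sites, since otherwise $\mathcal G$ fails.

Regard a node as a $K$-tuple of sites, and reveal $B_u$ by breadth-first search from $x$. When the search reaches an unassigned site, it opens a new node. That node's sites in the other layers are drawn uniformly from the unassigned sites. Call these drawn sites, and also $x$, *seeds*. Stop after $W$ nodes have been opened. On $\mathcal G$, this does not truncate the search.

A draw is a *collision* if it is within $10h$ hops, in its layer, of an earlier seed. There are at most $KW\le W^2$ draws. Each is a collision with conditional probability at most $W^2/(n-W)\le2W^2/n$. The two displayed bounds therefore hold for the events of at least one and at least two collisions, respectively.

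Let each seed start a *cluster* in its layer. A site discovered along a layer edge joins the cluster of its parent. Each new node attaches to one old cluster and starts $K-1$ new ones, so the incidence graph of nodes and clusters is a tree. The sheets are obtained by merging clusters that are joined by a layer edge.

Every cluster lies within $2h$ hops of its seed. Adjacent clusters thus have seeds within $4h+1$ hops, and the later seed is a collision. With no collision, there is no merger. With exactly one collision, every adjacent pair includes the colliding seed. That seed cannot have two earlier partners, since they would be within $8h+2\le10h$ hops of each other and would give another collision. So there is at most one merger, and $I_u$ has at most one cycle. ∎

A union bound and Markov's inequality now show that whp
$$\text{every }I_u\text{ has at most one cycle, and at most }W^5\text{ nodes are exceptional.}\tag{3}$$

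**Lemma 3.** *Let $T$ be a simplex and $u\in T$, and suppose that $I_u$ has at most one cycle. There is a category $i$ such that, for at least five pairs of $T$, at least $p-1$ of the witnessing paths lie in $G_i$. If $u$ is not exceptional, all witnessing paths of all six pairs lie in $G_i$.*

*Proof.* All witnessing paths lie in $B_u$. Each lifts to a walk in $I_u$, by choosing a sheet for each of its edges.

*Any two nodes $a,b\in T$ share a sheet.* There are at most two simple $a$–$b$ paths in $I_u$. If $a,b$ share no sheet, each such path contains another node of $B_u$. Deleting at most two nodes would then separate $a$ from $b$ in $I_u$. But one of their $p\ge3$ witnessing paths avoids these nodes, a contradiction.

*All four nodes share a sheet.* If no three did, the six pairs would use six distinct sheets, and $I_u$ would contain a subdivided complete graph on four vertices. So some sheet $S$ contains three of them, say $a,b,c$. Suppose the fourth node $e$ is outside $S$. For each of $a,b,c$, choose a sheet shared with $e$, and let $j$ be the number of distinct sheets chosen. Together with $S$, this gives a connected subgraph of $I_u$ with $5+j$ vertices and $6+j$ edges. Such a graph has more than one cycle. Hence $T\subseteq S$. Let $i$ be the category of $S$.

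*Few witnessing paths leave $G_i$.* Suppose a witnessing path uses an edge outside $G_i$. Take the subpath containing this edge between two consecutive visits $a'\ne b'$ to $S$. Each of its edges belongs to a sheet other than $S$, so it lifts to a walk in $I_u$ avoiding the vertex $S$. Thus $u$ is exceptional, and $a',b'$ are the two neighbors of $S$ on the unique cycle of $I_u$.

For any pair of $T$ other than $\{a',b'\}$, one of $a',b'$ is not an endpoint. At most one of that pair's internally disjoint paths can contain both. ∎

*Proof of Theorem 1.* Assume (3). By Lemma 3, every simplex has a type. Suppose two simplices, possibly equal, share nodes $u,v,w$ and have types $i\ne j$. At least two of the three pairs among $u,v,w$ are joined by $G_i$-paths of length at most $h$. These paths lie in $B_u$, so $u,v,w$ share a sheet of category $i$. Likewise, they share a sheet of category $j$. Two sheets with three common nodes create more than one cycle in $I_u$, contradicting (3). ∎

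## Appendix B. Proof of Theorem 2

A *$(j,L)$-witness* at a site $x\in X_i$ consists of $j$ distinct, internally disjoint paths in $H_i$, each of length at most $h$, from $x$ to a common site $y$ with $D_i(x,y)>L$. If one exists, call $x$ *$(j,L)$-marked*.

**Proposition 1 (Long link estimate).** *For $j\ge2$ and $L\ge W$, the expected number of $(j,L)$-witnesses at any site is at most $W(W/L^d)^{j-1}$.*

*Proof.* Let $\Phi$ be the symmetric matrix of edge probabilities of $H_i$, and put $f(y)=\sum_{\ell=1}^h\Phi^\ell(x,y)$. The row sums of $\Phi$ are at most $\Delta$, so $\sum_yf(y)\le h\Delta^h\le W$.

Suppose $D_i(x,y)>L$. Every walk from $x$ to $y$ with at most $h$ steps has a step longer than $L/h>A$. That step has probability at most $\beta(h/L)^d$. Summing over its position and over the walks before and after it gives
$$f(y)\le h^2\Delta^h\beta(h/L)^d\le W/L^d.$$
The paths of a witness have disjoint edges. The expectation is therefore at most $\sum_{y:D_i(x,y)>L}f(y)^j\le W(W/L^d)^{j-1}$. ∎

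*Proof of Theorem 2.* Work on $\mathcal G$ and (3).

*Step 1: every skeleton edge has length at most $2t$.* By Proposition 1, the expected number of $(p,t)$-marked sites in all layers is at most
$$KnW(W/t^d)^{p-1}\le W^{2-2(p-1)}=o(1).$$
Marks depend only on the layers. By Lemma 2, the expected number of $(2,t)$-marked sites belonging to exceptional nodes, on $\mathcal G$, is at most
$$Kn\cdot\frac{W^2}{t^d}\cdot\frac{2W^4}n=o(1).$$
So whp neither kind of site exists.

Consider a simplex of type $i$. If it has a nonexceptional node, Lemma 3 shows that all six pairs have $D_i$-length at most $t$. Otherwise all four nodes are exceptional. Then five pairs have two disjoint short paths in $G_i$, and so have length at most $t$. The sixth has length at most $2t$ by the triangle inequality.

*Step 2: long edges are locally rare.* Put $M=2W^5$ and
$$\mathcal L=\{8M\,2^j:j\ge0,\ 8M\,2^j<2t\}.$$
Fix $L\in\mathcal L$ and a ball of radius $L^2$ around a site of layer $i$. By Proposition 1, the expected number of $(3,L)$-witnesses rooted in this ball is $\mu=O(W^3)$.

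We use the disjointness argument of Erdős and Tetali (1990). Edge-disjoint witnesses occur independently. Hence, for $z=\lceil W^4\rceil$, the probability that $z$ edge-disjoint witnesses occur is at most $\mu^z/z!\le2^{-z}$. With overwhelming probability, this happens for no layer, ball or scale.

Take a maximal edge-disjoint family of occurring witnesses. Every marked site in the ball has a witness sharing an edge with a member of the family. It is therefore within $2h$ hops of that member's root. So the ball contains at most $W^5$ marked sites.

By Lemma 3, an endpoint of a type-$i$ skeleton edge longer than $L$ is either exceptional or $(3,L)$-marked in layer $i$. The ball thus contains at most $M$ such endpoints.

*Step 3: summing over scales.* The argument is related to Berger's (2004) lower bound on distances in long-range percolation. Take a self-avoiding path with at most $\tau$ edges in a skeleton of type $i$, and let $S$ be the sum of their $D_i$-lengths.

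Group the edges by which interval $[jL^2,(j+1)L^2)$ contains the arc length at their start. There are at most $1+S/L^2$ groups. In each group, the starting nodes lie within $L^2$ of the first one. By Step 2, at most $M(1+S/L^2)$ edges are longer than $L$. Therefore
$$S\le8M\tau+\sum_{L\in\mathcal L}2LM\Big(1+\frac S{L^2}\Big)\le8M\tau+8Mt+\frac S2.$$
Thus $S\le32W^5(\tau+t)$. For $\tau\le t$, this is at most $W^6t=\rho/W$. ∎

The following consequence identifies the type of the skeleton used in the proof of Theorem 4.

**Lemma 4.** *Under Assumptions 1–4, whp the following holds for every $i$ and every core $U_i$. If a skeleton contains $U_i$, and joins any two core nodes at $D_i$-distance at most $t$ within $t$ hops, then it has type $i$.*

*Proof.* Suppose it has type $j\ne i$, and fix $u\in U_i$. At least $m$ core nodes lie within $D_i$-distance $t$ of $u$. By Theorem 2, they also lie within $D_j$-distance $\rho$ of $u$.

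Now fix balls of radius $\rho$ around one site in each of these two categories. The number of nodes in both is hypergeometric, with mean $O(\rho^{2d}/n)=O(W^{20d})$. By (1), $m\ge W^{98d}$. Hence, with overwhelming probability, no such pair of balls shares $m$ nodes. ∎

## Appendix C. Proof of Theorem 3

We first bound the edges contributed by the wrong categories.

**Lemma 5.** *Whp the following holds for all categories $i,j$, every $D_i$-ball $B$ and every $D_j$-ball $B'$ of radius $\rho$ centered at sites. Summed over all $l$ such that $i,j,l$ are not all equal, the number of $G_l$-edges between $B$ and $B'$ is at most $W^{25d}$.*

*Proof.* Let $b=O(\rho^d)$ bound the number of sites in either ball. By (1), $b^2/n=O(W^{20d})$. Put $z=\lceil W^{22d}\rceil=o(n)$. Condition on the layers and on $\pi_l$. By Lemma 1, we may assume that all layer degrees are at most $W$.

If $l\notin\{i,j\}$, there are at most $nW$ oriented $G_l$-edges. Any $z$ node-disjoint ones all run from $B$ to $B'$ with probability at most $(2b/n)^{2z}$.

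If $l=i\ne j$, at most $bW$ oriented edges start in $B$. Any $z$ node-disjoint ones all end in $B'$ with probability at most $(2b/n)^z$. The case $l=j\ne i$ is symmetric.

In every case, a matching of size $z$ between the balls exists with probability at most $(4Wb^2/n)^z/z!\le2^{-z}$. Without such a matching, there are at most $2zW$ edges. Take a union bound and sum over $l$. ∎

The patches are computed from the same graph whose edges we count. To handle this dependence, we use the fact that deleting a free edge leaves $Z$, and hence all patches, unchanged.

*Proof of Theorem 3.* Part (a) follows from Theorem 2, Lemma 5 and the last inequality in (1).

For part (b), fix $i$. Condition on the bijections, the centers, all layers other than $i$, and $Z$. The patches are now fixed. Consider two patches $P,Q$ that lie within $D_i$-distance $\rho/W$ of their centers, and whose centers are at $D_i$-distance $r\ge\rho$. These properties are determined by the conditioning. Put
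$$\lambda=\beta|P||Q|\min\{r,5\rho\}^{-d}\ge W^{80d}.$$

Let $Y$ count the free edges between $P$ and $Q$ that belong to no $G_l$ with $l\ne i$. Call a pair $e\in P\times Q$ *addable* if its endpoints are at distance at least $2h$ in $G$. Let $\phi_e$ be its unconditioned edge probability in layer $i$, and define
$$\Lambda=\sum_{e\text{ addable}}\frac{\phi_e}{1-\phi_e}.$$

Adding an addable pair to $G_i$ preserves $Z$, increases $Y$ by one, and multiplies the probability of the graph by $\phi_e/(1-\phi_e)$. Conversely, deleting an edge counted by $Y$ preserves $Z$ and makes that pair addable. Writing $w_j=\mathbb P(Y=j)$ under our conditioning, we obtain
$$(j+1)w_{j+1}=\mathbb E[\Lambda\,\mathbf 1\{Y=j\}].\tag{4}$$

Every pair in $P\times Q$ has length $r\pm2\rho/W$. Thus $\Lambda\le(1+\delta)\lambda$ always, where $\delta=C_1/W$ for a suitable $C_1=C_1(d)\ge1$. On $\mathcal G$, each node of $P$ has at most $W$ non-addable partners, while $|Q|\ge m\ge W^2$. So if $r\le5\rho$, we also have $\Lambda\ge(1-\delta)\lambda$ on $\mathcal G$.

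For $j\ge(1+\delta)^2\lambda$, identity (4) gives $w_{j+1}\le w_j/(1+\delta)$. Summing a geometric series,
$$\mathbb P\big(Y>(1+\delta)^3\lambda\big)\le2\delta^{-1}(1+\delta)^{-\delta\lambda/2}.$$

Now suppose $r\le5\rho$. For $j+1\le(1-\delta)^2\lambda$, identity (4) gives
$$w_j\le(1-\delta)w_{j+1}+\mathbb P(Y=j,\ \mathcal G^c).$$
Iterate this up to the index $\lfloor(1-\delta)^2\lambda\rfloor$ and sum over $j<(1-\delta)^3\lambda$. The result is
$$\mathbb P\big(Y<(1-\delta)^3\lambda\big)\le\delta^{-1}\Big[(1-\delta)^{\delta\lambda/2}+\mathbb P(\mathcal G^c)\Big].$$

There are at most $n^{10}$ pairs of patches, and $\delta^2\lambda\ge W$. Sum these bounds over the eligible pairs, average over the conditioning, and sum over $i$. By Lemma 1, the total is $o(1)$.

By Theorem 2, whp every pair in part (b) is eligible. By Lemma 5, $0\le N(P,Q)-Y\le W^{25d}\le\delta\lambda$. Substituting into the definition of $\hat r$ proves (b). ∎

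## Appendix D. Proof of Theorem 6

Put $p=\lceil2/\varepsilon\rceil+1$, $q=p+2$ and $g=8\log(4q/\varepsilon)$. For a large constant $C_2=C_2(d,A)$, let
$$a=\frac{C_2qg}k,\qquad s=n^a,\qquad \ell=\Big\lceil\frac{2d}3\log_2s\Big\rceil,\qquad h=2\ell+1.$$
Then $s\le W$ and $\log W\le21da\log(6K\Delta)\log n$. The assumed lower bound on $k$, with $C$ sufficiently large, ensures that $2100d^2pa\log(6K\Delta)\le1$. Hence Assumption 4 holds, and
$$W^{11}n^{1/(d(p-1))}\le n^{\varepsilon/d}.$$
By Theorem 4 and Section 5, it suffices to construct in each layer a core of at least $(1-\varepsilon)n$ sites.

*Colors.* Choose one site in each unit cell, and color it by the first coordinate of the cell modulo $q$. Couple the layer so that it contains two independent graphs $H',H''$, each with edge probabilities $\frac12\min\{1,\beta D_i^{-d}\}$.

Call a pair *usable* if its length is in $[s^{3/4},s]$. In this range, an annulus with radii $L,2L$ contains at least $c(d,A)L^d/q$ sites of each color. Sum over dyadic annuli and choose $C_2$ large. Every site then has expected usable $H'$-degree at least $3g$ into each color.

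Call a site $x$ *good* if, for every color, it reaches at least $2^\ell$ other sites of that color by $H'$-paths with at most $\ell$ usable edges, whose sites other than $x$ all have that color.

*Most sites are good, in every region.* Fix a batch of $w=\lceil\log^3n\rceil$ sites and declare them touched. For each site $x$ of the batch and each color in turn, start with $S_0=\{x\}$. Given $S_j$, reveal its usable $H'$-edges to untouched sites of that color. If there are at least $2^{j+1}$ such neighbors, choose that many as $S_{j+1}$ and declare them touched. Otherwise the attempt fails. Stop upon reaching $S_\ell$.

No pair is examined twice, and only $O(wqs^{2d/3})=o(s^{3d/4})$ sites are ever touched. Each usable pair has probability at most $\beta s^{-3d/4}$. Excluding touched sites therefore reduces each expected degree by $o(1)$. Also, for any untouched site, its edge probabilities to $S_j$ sum to at most one. It is consequently a neighbor with probability at least half that sum.

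Given the past, the number of new neighbors is thus a sum of independent Bernoulli variables with mean at least $g2^j$. By Chernoff's bound, step $j$ fails with probability at most $e^{-g2^j/8}$. The conditional probability that some attempt from $x$ fails is at most
$$q\sum_{j\ge0}e^{-g2^j/8}\le2qe^{-g/8}=\varepsilon/2.$$
The number of sites in the batch that are not good is therefore dominated by $\mathrm{Bin}(w,\varepsilon/2)$. With overwhelming probability it is at most $3\varepsilon w/4$.

Apply this to a partition of all but fewer than $w$ sites into batches, and also to one batch within distance $s/2$ of each site. Whp at least $(1-\varepsilon)n$ sites are good, and every point of the torus is within $s$ of a good site.

*Nearby good sites are linked.* Condition on $H'$. Take distinct good sites $x,y$ within distance $20s$, and a color carried by neither. The two sets reached in this color have size at least $s^{2d/3}$, and all distances between them are at most $(2\ell+20)s$. Either they intersect, or $H''$ joins them except with probability at most
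$$\exp\!\Big(-\tfrac12\beta s^{4d/3}\big((2\ell+20)s\big)^{-d}\Big)=n^{-\omega(1)}.$$
In both cases we obtain an $x$–$y$ path of length at most $h$ whose interior is nonempty and has that color. At least $q-2=p$ colors are available, and their paths are internally disjoint. A union bound shows that the good sites form a core. ∎

## Appendix E. Proof of Theorem 7

*The instances.* Let $R$ be even and $n=(p+\frac12)R^d$, and use the maximum norm. At every lattice point of the torus, place $p$ *backbone* sites. At a uniformly random half of the lattice points, also place one *extra* site. The local edges join all sites at the same position and all backbone sites at distance one. Generate the categories independently in this way.

Assumption 5 holds with the stated $A$ and $h$. Two backbone sites at the same position are joined through the $p$ backbone sites at an adjacent position. Any other nearby pair is joined by $p$ paths along a shortest route of adjacent lattice points. The $j$-th path uses the $j$-th backbone site at each position on the route, except that a backbone endpoint replaces the site at its own position. For two backbone sites at adjacent positions, use instead their direct edge and the $p-1$ other backbone sites at the first position.

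We may give the algorithm $G_1$ itself and condition on the other layers and on its internal randomness. It then suffices to show that any single estimate $\hat D=\hat D(G_1)$ satisfies (2) with probability $o(1)$, uniformly over such estimates. Let $\omega$ record the position and role of every node in category 1. Its prior distribution is uniform.

*Many nodes are ambiguous.* Put $L=3\alpha\eta_n=o(R)$. Call an extra node $v$ at position $x$ *ambiguous* if its $G_1$-neighbors are exactly the backbone nodes at $x$ and those at one other position $y$, where $y$ carries no extra node and $L\le D_1(x,y)\le2L$.

By hypergeometric concentration, whp every $x$ has $\Omega(L^d)$ eligible positions $y$. Every nonlocal pair has edge probability at most $\beta\le1/2$. So any prescribed set of nonlocal edges at a node is absent with probability at least $e^{-2\Delta}$. The extra nodes therefore have the required backbone neighborhoods independently, each with probability
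$$\Omega\big(L^d(\beta L^{-d})^p\big)=\Omega(\log n/n).$$
Whp $\Omega(\log n)$ of them do.

Each of these nodes has no edge to another extra node with probability at least $e^{-2\Delta}$. The corresponding indicators have pairwise covariances at most $2\beta=o(1)$. By Chebyshev's inequality, there is a constant $c>0$ such that the event $\mathcal E$, that at least $c\log n$ nodes are ambiguous, holds whp.

*Moving an ambiguous node.* Move $v$ from $x$ to $y$, and call the new configuration $\omega'$. Under both configurations, $v$ has $p$ certain edges and $p$ edges of probability $\beta D_1(x,y)^{-d}$. Its absent edges contribute a factor in $[e^{-2\Delta},1]$ to each likelihood. All other factors agree, so
$$\mathbb P(\omega',G_1)\ge e^{-2\Delta}\,\mathbb P(\omega,G_1).\tag{5}$$

Suppose $\hat D$ satisfies (2) under $\omega$. Under $\omega'$, the moved node has estimated distance at least $L/\alpha-\eta_n=2\eta_n$ from the backbone nodes at its own position. For every other extra node, the corresponding estimated distance is at most $\eta_n$. Hence $(\omega',G_1)$ determines $v$. The remaining neighbors of $v$ determine $x$, and therefore $\omega$.

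The map $(\omega,G_1,v)\mapsto(\omega',G_1)$ is thus injective on triples for which (2) holds and $v$ is ambiguous. Summing (5) over these triples gives
$$c\log n\cdot\mathbb P\big(\text{(2) holds},\ \mathcal E\big)\le e^{2\Delta}.$$
So (2) has probability $o(1)$. A union bound over the $K$ estimates completes the proof. ∎
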